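# How Much Regularization Preserves the Contraction? An Exact Threshold for Kernel Solution Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for dynamic economic models alternate a contraction with a kernel ridge regression on freshly drawn states. We ask how much regularization makes the combined step a mean-square contraction for every kernel, sampling measure and number of draws. For kernels bounded by one and a nugget $\lambda\ge3$, we show that the regression can increase a squared $L^2$ norm, in expectation, by a worst-case factor of exactly $1+\frac1{4\lambda(\lambda+1)}$. For a contraction modulus $\kappa\ge4\sqrt3/7\approx0.9897$, the critical nugget is

$$\lambda^*(\kappa)=\frac12\left(\frac1{\sqrt{1-\kappa^2}}-1\right).$$

Above this value the algorithm is stable for every number of draws and has a dimension-free error bound. Below it, there is a single Bellman equation on which the algorithm diverges almost surely for every large number of draws. For smaller $\kappa$ we locate the critical nugget to within $1/2$. If the draws are reused across iterations, no nugget gives such a guarantee.

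**Keywords:** Non-linear solution methods; Kernel ridge regression; Fitted value iteration; Contraction mappings; Kantorovich inequality

## 1 Introduction

Value and policy functions are usually computed by iterating an operator $\Gamma$ towards the solution of

$$\Gamma(f^*)=f^*.$$

Orestes (2019), building on Scheidegger and Bilionis (2019), replaces each iteration by a regression. One draws $n$ new states from a measure $\mu$, evaluates $\Gamma(f)$ there, and fits a function to the values. When $\Gamma$ is a contraction in $L^2(\mu)$ and the regression is consistent, his convergence result sends the number of draws to infinity first and the number of iterations second.

A computation works in the opposite order: it fixes $n$ and iterates many times. The regression may expand distances, and with a modulus such as $\kappa=0.99$ an expansion of little more than one percent cancels the contraction. In the kernel version of the algorithm, the protection against this is the *nugget* $\lambda$ added to the diagonal of the kernel matrix. We ask how large it has to be.

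The answer follows from an exact calculation. Consider all kernels bounded by one, all sampling measures and all sample sizes. For $\lambda\ge3$, the worst mean-square expansion factor of kernel ridge regression is

$$L(\lambda):=1+\frac1{4\lambda(\lambda+1)}.$$

The excess over one is of order $\lambda^{-2}$, so moderate regularization suffices. For $\kappa=0.99$, a nugget of $3.05$ makes the algorithm a mean-square contraction in every model, even with one draw per step. With a nugget of $3.04$, there is a model in which it explodes for all large $n$, although the regression is consistent.

The constant has a simple origin. A component of the kernel that is too rough for the sample to resolve acts as an additional nugget, an effect known from El Karoui (2010). If that component is present in only part of the state space, the smooth component is fitted by weighted least squares, with weights between $1/(\lambda+1)$ and $1/\lambda$. This is an oblique projection, and $L(\lambda)$ is the constant in the inequality of Kantorovich (1948) for such weights. Our main work is to prove that nothing worse happens at any sample size. This requires a lower bound on $\lambda$: for very small nuggets we show that a different mechanism dominates.

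The closest earlier results are the distribution-free leave-one-out bounds for ridge regression of Zhang (2003), Mourtada and Rosasco (2022), and Vaškevičius and Zhivotovskiy (2023). They bound prediction risk, in the first two cases with a factor of the form $(1+1/\lambda)^2$. Even as a bound on the expansion factor, this would require $\lambda>\kappa/(1-\kappa)$, which is $99$ for $\kappa=0.99$. We start from the same exchangeability argument. To reach the exact constant we combine it with a *lower* bound on the variance of the fit, based on the projection of Hoeffding (1948). Maran and Szepesvári (2026) study the sup-norm of the population ridge operator. To our knowledge, the worst-case $L^2$ norm of the sampled operator has not been determined before.

In dynamic programming, stability at a fixed sample size is classically obtained from approximations that are non-expansive in the sup norm (Gordon (1995), Rust (1997), Pál and Stachurski (2013)). Kernel ridge regression is not generally of this type. The bounds of Munos and Szepesvári (2008) and Farahmand et al. (2009) use bounded or truncated functions and depend on how well images of the Bellman operator can be approximated. Our bound needs no truncation and involves only the approximation of $f^*$. Gupta et al. (2018) study iterated random operators as the sample size grows, and Berthier et al. (2022) analyze incremental kernel methods for policy evaluation.

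Section 2 describes the algorithm and Section 3 states the general results. Section 4 gives two examples of divergence, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Solution Algorithm

### 2.1 Overview

Let $\mathcal X$ be a Borel subset of $\mathbb R^d$ with a probability measure $\mu$. Write $\mathcal H=L^2(\mu)$, with norm $\|\cdot\|$. Let $K$ be a positive semi-definite kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal G$.

Given independent draws $x_1,\dots,x_n$ from $\mu$ and a nugget $\lambda>0$, the fit of a function $g$ is

$$\widehat\Pi_n(g):=\operatorname*{argmin}_{h\in\mathcal G}\ \sum_{i=1}^n\big(h(x_i)-g(x_i)\big)^2+\lambda\|h\|_{\mathcal G}^2 .$$

Equivalently, $\widehat\Pi_n(g)=\sum_ia_iK(\cdot,x_i)$ with $a=(\tilde K+\lambda I)^{-1}(g(x_i))_{i\le n}$ and $\tilde K=(K(x_i,x_j))_{i,j}$. The fit is linear in $g$. If the sum of squares is divided by $n$, a constant nugget corresponds to the vanishing penalty $\lambda/n$.

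### 2.2 The iterative procedure

We study Algorithm 3 of Orestes (2019), with the hyperparameters held fixed and no stopping rule.

> **Algorithm 1** Kernel iteration with fresh draws
>
> Choose $K$, $\lambda$, $n$ and an initial guess $f_0\in\mathcal H$.
>
> For $s=1,2,\dots$:
> 1. Draw $x_1,\dots,x_n$ i.i.d. from $\mu$, independently of the past.
> 2. Evaluate $\Gamma(f_{s-1})$ at the draws.
> 3. Set $f_s=\widehat\Pi_n(\Gamma(f_{s-1}))$.

## 3 Theoretical Framework

### 3.1 Assumptions

**Assumption 1. (Contraction)** There is $\kappa\in(0,1)$ such that $\|\Gamma(f)-\Gamma(g)\|\le\kappa\|f-g\|$ for all $f,g\in\mathcal H$. The values $\Gamma(f)(x)$ are jointly measurable in $(f,x)$.

This holds, with $\kappa$ the discount factor, for policy evaluation and optimal stopping when $\mu$ is a stationary distribution of the state (Tsitsiklis and Van Roy (1997, 1999)). For a general DSGE model it has to be verified.

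**Assumption 2. (Bounded kernel)** $K$ is measurable, $\mathcal G$ is separable, and $K(x,x)\le1$ for all $x$.

The bound is a normalization. For any other bounded kernel, read $\lambda/\sup_xK(x,x)$ in place of $\lambda$.

### 3.2 General Results

Define the worst-case expansion factor

$$\Lambda(\lambda):=\sup\frac{\mathbb E\|\widehat\Pi_n(g)\|^2}{\|g\|^2},$$

where the supremum is over all $(\mathcal X,\mu,K)$ satisfying Assumption 2, all $n\ge1$ and all $g\neq0$. For $\lambda>1/2$, set

$$(\ell,\rho_n):=\begin{cases}\left(L(\lambda),\ \dfrac{2\lambda+1}{4n-2}\right)&\text{if }\lambda\ge3,\\[3mm] \left(L(\lambda-\tfrac12),\ \dfrac{\lambda^2}{(2\lambda-1)(n+1)}\right)&\text{if }\tfrac12<\lambda<3.\end{cases}$$

The first proposition concerns a single regression.

**Proposition 1.** *Under Assumption 2:*

*(i) (Upper bound) For all $\lambda>1/2$, $n\ge1$, $g\in\mathcal H$ and $h\in\mathcal G$,*

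$$\mathbb E\|\widehat\Pi_n(g)-h\|^2\le\ell\,\|g-h\|^2+\rho_n\|h\|_{\mathcal G}^2 .$$

*(ii) (Exact constant) $\Lambda(\lambda)\ge L(\lambda)$ for all $\lambda>0$, even if only the Gaussian kernel is allowed. Hence $\Lambda(\lambda)=L(\lambda)$ for all $\lambda\ge3$.*

*(iii) (Small nuggets) For $\lambda\le1/2$, $\Lambda(\lambda)\ge\dfrac{\ln\lfloor1/\lambda\rfloor}{9e\lambda}$. Hence $\Lambda(\lambda)/L(\lambda)\to\infty$ as $\lambda\to0$.*

Since $1/L(\lambda)=1-(2\lambda+1)^{-2}$, we have

$$\kappa^2L(\lambda)<1\quad\Longleftrightarrow\quad\lambda>\lambda^*(\kappa):=\frac12\left(\frac1{\sqrt{1-\kappa^2}}-1\right).$$

The second proposition carries the bound through the iteration.

**Proposition 2.** *Let Assumptions 1 and 2 hold. Suppose that either $\lambda>\lambda^*(\kappa)$ and $\lambda\ge3$, or $\lambda>\lambda^*(\kappa)+\frac12$. Then $q:=\ell\kappa^2<1$, and for every $n\ge1$:*

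*(i) (Contraction) Two runs $f_s$ and $\tilde f_s$ that use the same draws satisfy*

$$\mathbb E\|f_s-\tilde f_s\|^2\le q^s\|f_0-\tilde f_0\|^2.$$

*(ii) (Long run) The chain $(f_s)$ has a unique invariant law on $\mathcal H$ with finite second moment. The law of $f_s$ converges to it at rate $q^{s/2}$ in the 2-Wasserstein distance.*

*(iii) (Error bound) For every $s\ge0$ and $h\in\mathcal G$,*

$$\big(\mathbb E\|f_s-f^*\|^2\big)^{1/2}\le q^{s/2}\|f_0-f^*\|+\frac{1+\sqrt\ell}{1-\sqrt q}\,\|f^*-h\|+\sqrt{\frac{\rho_n}{1-q}}\;\|h\|_{\mathcal G}.$$

*In particular, if $\mathcal G$ is dense in $\mathcal H$, then $f_s\to f^*$ in mean square as $n,s\to\infty$ at any relative speed.*

The three terms in (iii) come from the initial guess, the approximation of $f^*$, and the estimation. None of the constants depends on $d$, on $\mu$ or on the spectrum of the kernel.

**Remark 1.** Proposition 3 below shows that stability can fail for every $\lambda<\lambda^*(\kappa)$. Since $\lambda^*(\kappa)\ge3$ exactly when $\kappa\ge4\sqrt3/7$, the critical nugget equals $\lambda^*(\kappa)$ in that range. For smaller $\kappa$ we prove only that it lies in $[\lambda^*(\kappa),\lambda^*(\kappa)+\frac12]$.

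### 3.3 Applications

#### 3.3.1 Choice of the nugget

Table 1 compares the threshold with the nugget that an expansion factor of $(1+1/\lambda)^2$ would require.

**Table 1 – Critical nuggets**

| $\kappa$ | 0.99 | 0.995 | 0.999 |
|---|---|---|---|
| $\lambda^*(\kappa)$ | 3.044 | 4.506 | 10.683 |
| $\kappa/(1-\kappa)$ | 99 | 199 | 999 |

For accuracy one should leave a margin above the threshold. If $\kappa\ge0.97$, the choice $2\lambda+1=\sqrt{3/(1-\kappa^2)}$ gives $\lambda\ge3$ and $1-q\ge\frac23(1-\kappa^2)$. When $f^*\in\mathcal G$, Proposition 2 then yields

$$\limsup_{s\to\infty}\mathbb E\|f_s-f^*\|^2\le\frac{3\,\|f^*\|_{\mathcal G}^2}{(4n-2)(1-\kappa^2)^{3/2}} .$$

The operator $\Gamma$ need not map $\mathcal G$ into itself.

#### 3.3.2 Several policy functions

Orestes (2019) fits vector-valued functions with kernels $K(x,x')B$, where $B$ is positive definite. In an orthonormal eigenbasis of $B$, the regression splits into scalar regressions with kernels $\beta_jK$, where the $\beta_j$ are the eigenvalues. Summing over coordinates shows that Proposition 1(i), and hence Proposition 2, hold unchanged whenever $K(x,x)\max_j\beta_j\le1$.

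## 4 Examples

### 4.1 An economy with two regimes

The state is a pair $(r,j)$, where $r\in\{1,2\}$ is a regime and $j\in\{1,2,\dots\}$ is a permanent type. The regime alternates, so the law of motion is $T(r,j)=(3-r,j)$. Type 1 receives one unit per period and the other types receive nothing. The Bellman operator is

$$\Gamma(f)=u+\kappa\,f\circ T,\qquad u(r,j)=\mathbf 1\{j=1\},$$

with fixed point $f^*=u/(1-\kappa)$. We sample from

$$\mu(r,j)=\frac12\left(\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}\right).$$

This measure is stationary, so Assumption 1 holds.

**Proposition 3.** *Let $\kappa\in(0,1)$ and $0<\lambda<\lambda^*(\kappa)$. There is a kernel satisfying Assumption 2, with $\mathcal G$ dense in $\mathcal H$ and $f^*\in\mathcal G$, for which Algorithm 1 started at $f_0=0$ has both of the following properties.*

*(i) (Draws first) $\lim_{s\to\infty}\lim_{n\to\infty}\mathbb E\|f_s-f^*\|^2=0$.*

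*(ii) (Iterations first) For every sufficiently large $n$, almost surely, $\inf_xf_s(x)\to\infty$ exponentially fast as $s\to\infty$.*

Neither the economy nor the kernel depends on $n$. The kernel is rougher in one regime than in the other. The heavy tail of $\mu$ ensures that most of the distinct states in a large sample are drawn only once, as in the urn schemes of Karlin (1967). Classical divergence examples sample from a non-stationary measure (Tsitsiklis and Van Roy (1997)). Here the measure is stationary, and the kernel distorts the weights.

### 4.2 A fixed grid

Proposition 2 depends on redrawing the states.

**Proposition 4.** *Let $n\ge1$, $\lambda>0$ and $\kappa\in(0,1)$. For all large $d$, there are a kernel and an operator on $\mathcal X=\{-1,1\}^d$, with $\mu$ uniform, such that:*

*(i) Assumptions 1 and 2 hold, $f^*\equiv1$, and $\|f^*\|_{\mathcal G}^2\le2$.*

*(ii) If any grid $x_1,\dots,x_n$ is reused at every step, then $\|f_s\|\to\infty$ from every initial guess.*

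With $\lambda$ as in Proposition 2, fresh draws solve these models with long-run mean squared error $O(1/n)$, while every fixed grid of the same size fails. The fit reveals where the grid is, and the operator amplifies it there. This resembles the cost of reusing a sample in adaptive data analysis (Dwork et al. (2015)).

## 5 Conclusion

With fresh draws, the regularization needed to preserve an $L^2$ contraction does not grow with the sample size or the dimension. It is of order $(1-\kappa)^{-1/2}$, and for $\kappa\ge4\sqrt3/7$ the threshold is exactly $\lambda^*(\kappa)$.

The threshold is a worst case, so a particular model may tolerate a much smaller nugget. We have not determined the smallest $\lambda$ for which $\Lambda(\lambda)=L(\lambda)$. Our results also do not cover hyperparameters estimated from the current draws, since the fit is then no longer linear.

## APPENDIX A – Proofs

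Throughout, $\varepsilon:=1/\lambda$. We use two published inequalities.

**Efron–Stein.** Let $Z$ be a square-integrable function of independent variables $x_1,\dots,x_n$, with values in a separable Hilbert space. If each $Z_i$ is a square-integrable function of the variables other than $x_i$, then

$$\mathbb E|Z-\mathbb EZ|^2\le\sum_i\mathbb E|Z-Z_i|^2 .$$

This is Theorem 3.1 of Boucheron et al. (2013), applied to each coordinate.

**Bonami.** A polynomial $h$ of degree at most two on the uniform cube $\{-1,1\}^d$ satisfies $\int h^4d\mu\le81\|h\|^4$ (O'Donnell (2014), Chapter 9).

### A.1 Proof of Proposition 1

#### A.1.1 The upper bound

Give $\mathcal G$ the inner product $\langle\cdot,\cdot\rangle:=\lambda\langle\cdot,\cdot\rangle_{\mathcal G}$, with norm $|\cdot|$, and set $\phi_x:=K(\cdot,x)/\lambda$. Then $h(x)=\langle h,\phi_x\rangle$ and $|\phi_x|^2\le\varepsilon$.

Fix $g\in\mathcal H$ and $h\in\mathcal G$, and write $y:=g-h$. The fit $z:=\widehat\Pi_n(g)$ solves

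$$Az=\sum_{i=1}^ng(x_i)\phi_{x_i},\qquad A:=I+\sum_{i=1}^n\phi_{x_i}\otimes\phi_{x_i}.$$

Equivalently,

$$z=\sum_{i=1}^n\big(g(x_i)-z(x_i)\big)\phi_{x_i}.\tag{A.1}$$

For each state $x$, define the random quantities

$$k_x:=A^{-1}\phi_x,\qquad C_x:=\langle\phi_x,k_x\rangle\in[0,\varepsilon],\qquad\alpha_x:=\frac{g(x)-z(x)}{1+C_x}.$$

Thus

$$z(x)-h(x)=y(x)-(1+C_x)\alpha_x.\tag{A.2}$$

Expectations and variances at a given $x$ are over $x_1,\dots,x_n$. All second moments below are finite because $|z|\le\sqrt\varepsilon\sum_i|g(x_i)|$.

Let $x_0$ be one more independent draw, and let $z^+$ be the fit on $x_0,\dots,x_n$. Put

$$m:=\mathbb Ez^+,\qquad\mathcal I:=\int\mathbb E\big[\alpha_x(y(x)-\alpha_x)\big]\mu(dx).$$

The first lemma is the standard leave-one-out calculation.

**Lemma 1.** *We have $z^+=z+\alpha_{x_0}k_{x_0}$, and*

$$m=(n+1)\int\mathbb E[\alpha_x]\,\phi_x\,\mu(dx),\qquad(n+1)\,\mathcal I=\mathbb E|z^+|^2-\langle m,h\rangle\ge-\frac{|h|^2}4 .$$

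*Proof.* For any $x$,

$$(A+\phi_x\otimes\phi_x)(z+\alpha_xk_x)=Az+\big(\alpha_x+z(x)+C_x\alpha_x\big)\phi_x=Az+g(x)\phi_x .$$

This gives the formula for $z^+$, and hence $g(x_0)-z^+(x_0)=\alpha_{x_0}$.

Now apply (A.1) to $z^+$. Its $n+1$ summands are exchangeable, so taking expectations gives the formula for $m$. Taking the inner product with $z^+-h$ before the expectation gives $\mathbb E\langle z^+,z^+-h\rangle=(n+1)\mathcal I$. Finally, $\langle z^+,z^+-h\rangle=|z^+-h/2|^2-|h|^2/4$. □

**The case $1/2<\lambda<3$.** Here $\varepsilon<2$ and $\ell=4/(4-\varepsilon^2)$. For real $y,\alpha$ and $C\in[0,\varepsilon]$, consider

$$\ell y^2-\big(y-(1+C)\alpha\big)^2-\frac4{2-\varepsilon}\,\alpha(y-\alpha).$$

This is concave in $C$. At $C=0$ and $C=\varepsilon$ it equals, respectively,

$$\frac{\big(\varepsilon y-(2+\varepsilon)\alpha\big)^2}{4-\varepsilon^2}\qquad\text{and}\qquad\frac{\big(\varepsilon y+(1-\varepsilon)(2+\varepsilon)\alpha\big)^2}{4-\varepsilon^2}.$$

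It is therefore non-negative. By (A.2) and Lemma 1,

$$\mathbb E\|z-h\|^2\le\ell\|y\|^2-\frac{4\,\mathcal I}{2-\varepsilon}\le\ell\|y\|^2+\frac{|h|^2}{(2-\varepsilon)(n+1)},$$

which is the claim.

The exact constant needs three more lemmas. The first shows that $C_x$ cannot fluctuate freely between $0$ and $\varepsilon$. Write $V_x:=\mathbb E[C_x(\varepsilon-C_x)]$.

**Lemma 2.** *For every $x$, $\mathbb E|k_x-\mathbb Ek_x|^2\le V_x$ and $\operatorname{Var}(C_x)\le\varepsilon V_x$.*

*Proof.* Let $A_i:=A-\phi_{x_i}\otimes\phi_{x_i}\succeq I$. The resolvent identity gives

$$A_i^{-1}\phi_x-k_x=\langle\phi_{x_i},k_x\rangle A_i^{-1}\phi_{x_i}.$$

Consequently,

$$\sum_i|A_i^{-1}\phi_x-k_x|^2\le\varepsilon\langle k_x,(A-I)k_x\rangle=\varepsilon C_x-\varepsilon|k_x|^2\le\varepsilon C_x-C_x^2,$$

where the last step is Cauchy–Schwarz. The Efron–Stein inequality gives the first claim. The second follows from $C_x-\mathbb EC_x=\langle\phi_x,k_x-\mathbb Ek_x\rangle$. □

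The next lemma improves the lower bound on $\mathcal I$ by keeping the variance of $z^+$.

**Lemma 3.**

$$\mathcal I\ge\int\left(\frac{(\mathbb E[C_x\alpha_x])^2}{\varepsilon}-3V_x\operatorname{Var}(\alpha_x)\right)\mu(dx)-\frac{|h|^2}{4n-2}.$$

*Proof.* Put $D_x:=\mathbb E[\alpha_xk_x]$ and $\bar D:=\int D_x\,\mu(dx)$. By Lemma 1, $\mathbb E[z^+\mid x_0]-m=D_{x_0}-\bar D$.

By independence, the $n+1$ variables $\mathbb E[z^+\mid x_i]-m$ are projections of $z^+-m$ onto mutually orthogonal subspaces. They have the same law, so Bessel's inequality gives

$$\mathbb E|z^+|^2\ge|m|^2+(n+1)\left(\int|D_x|^2\mu(dx)-|\bar D|^2\right).$$

To bound $\bar D$, define the operator $G\phi:=\mathbb E[A^{-1}\phi]$, which has norm at most one. Write

$$D_x=\mathbb E[\alpha_x]\,G\phi_x+R_x,\qquad R_x:=\mathbb E\big[(\alpha_x-\mathbb E\alpha_x)(k_x-\mathbb Ek_x)\big].$$

Lemma 2 gives $|R_x|^2\le V_x\operatorname{Var}(\alpha_x)$. Lemma 1 gives $\bar D=Gm/(n+1)+\int R_x\,\mu(dx)$. Since $(a+b)^2\le\frac32a^2+3b^2$,

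$$|\bar D|^2\le\frac{3|m|^2}{2(n+1)^2}+3\int V_x\operatorname{Var}(\alpha_x)\,\mu(dx).$$

Substituting both bounds in the identity for $\mathcal I$ yields

$$\mathcal I\ge\int\big(|D_x|^2-3V_x\operatorname{Var}(\alpha_x)\big)\mu(dx)+\frac1{n+1}\left(\frac{2n-1}{2(n+1)}|m|^2-\langle m,h\rangle\right).$$

The minimum of the last term over $m$ is $-|h|^2/(4n-2)$. Finally, $\varepsilon|D_x|^2\ge\langle D_x,\phi_x\rangle^2=(\mathbb E[C_x\alpha_x])^2$. □

What remains is an inequality for two real random variables.

**Lemma 4.** *Let $t$ be a random variable in $[0,1]$. Put $\sigma:=t(1-t)$, $\bar\sigma:=\mathbb E\sigma$ and $v:=1-2t$, and assume $\operatorname{Var}(t)\le\bar\sigma/3$. For a square-integrable random variable $a$, define*

$$Q(a):=\tfrac12\mathbb E[\sigma a^2]+\tfrac7{12}\operatorname{Var}(ta)+\tfrac7{12}\bar\sigma\operatorname{Var}(a).$$

*Then $Q(a)\le\eta^2-2\eta\,\mathbb E[va]+\mathbb E[a^2]$ for every real $\eta$.*

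*Proof.* Put $a_0:=a-\eta v$. Since $v^2=1-4\sigma$, the right-hand side equals $\mathbb E[a_0^2]+4\bar\sigma\eta^2$.

Let $p:=\frac7{12}(1+\bar\sigma)$, which lies in $(0,1)$ because $\sigma\le1/4$. Bounding variances by second moments and using $\sigma+t^2=t\le1$, we get

$$Q(a_0)\le p\,\mathbb E[a_0^2].$$

We next bound $Q(v)$. Using $tv=2\sigma-t$ and the assumption on $\operatorname{Var}(t)$,

$$\begin{aligned}\mathbb E[\sigma v^2]&=\bar\sigma-4\bar\sigma^2-4\operatorname{Var}(\sigma),\\ \operatorname{Var}(tv)&\le6\operatorname{Var}(\sigma)+3\operatorname{Var}(t)\le6\operatorname{Var}(\sigma)+\bar\sigma,\\ \operatorname{Var}(v)&\le\tfrac43\bar\sigma.\end{aligned}$$

Also $\operatorname{Var}(\sigma)\le\bar\sigma/4-\bar\sigma^2$. Therefore

$$Q(v)\le\tfrac{13}{12}\bar\sigma-\tfrac{11}9\bar\sigma^2+\tfrac32\operatorname{Var}(\sigma)\le\tfrac{35}{24}\bar\sigma-\tfrac{49}{18}\bar\sigma^2\le\tfrac53\bar\sigma-\tfrac73\bar\sigma^2=4\bar\sigma(1-p).$$

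Since $Q$ is a positive semi-definite quadratic form,

$$Q(a)\le\frac{Q(a_0)}p+\frac{\eta^2Q(v)}{1-p}\le\mathbb E[a_0^2]+4\bar\sigma\eta^2.\qquad\square$$

**The case $\lambda\ge3$.** Let $\tau:=2+\varepsilon$. By (A.2) and Lemma 3,

$$\mathbb E\|z-h\|^2\le\int F\,d\mu+\frac{\tau|h|^2}{4n-2},$$

where, omitting $x$ from the notation,

$$F:=\mathbb E\big(y-(1+C)\alpha\big)^2+\tau\left(\mathbb E[\alpha(y-\alpha)]-\frac{(\mathbb E[C\alpha])^2}\varepsilon+3V\operatorname{Var}(\alpha)\right).$$

Since $\tau|h|^2=(2\lambda+1)\|h\|_{\mathcal G}^2$, it suffices to show that $F\le L(\lambda)y^2$ at each state.

Set $t:=C/\varepsilon$ and use the notation of Lemma 4. Then $V=\varepsilon^2\bar\sigma$, and Lemma 2 gives $\operatorname{Var}(t)\le\varepsilon\bar\sigma\le\bar\sigma/3$. Substituting $(\mathbb E[t\alpha])^2=\mathbb E[t^2\alpha^2]-\operatorname{Var}(t\alpha)$ and expanding,

$$\begin{aligned}F={}&y^2+\varepsilon y\,\mathbb E[v\alpha]-(1+\varepsilon)\mathbb E[\alpha^2]\\&+2\varepsilon\,\mathbb E[\sigma\alpha^2]+\tau\varepsilon\operatorname{Var}(t\alpha)+3\tau\varepsilon^2\bar\sigma\operatorname{Var}(\alpha).\end{aligned}$$

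For $\varepsilon\le1/3$ we have $\varepsilon/(1+\varepsilon)\le1/4$, $\tau\le7/3$ and $3\varepsilon\le1$. The second line is therefore at most $(1+\varepsilon)Q(\alpha)$. Lemma 4 with $\eta=\varepsilon y/(2+2\varepsilon)$ gives

$$F\le y^2+\frac{\varepsilon^2y^2}{4(1+\varepsilon)}=L(\lambda)y^2.$$

This proves (i). □

#### A.1.2 The lower bounds

We first compute the fit for a kernel that is the sum of a rank-one part and a diagonal part.

**Lemma 5.** *Let $\mathcal X$ be countable and $K(x,x')=\lambda\big(\psi(x)\psi(x')+c(x)\mathbf 1\{x=x'\}\big)$, with $c\ge0$. Let $N_x$ be the number of draws equal to $x$, and let $w_x:=N_x/(1+N_xc(x))$. Then*

$$\widehat\Pi_n(g)(x)=\frac{b\,\psi(x)+N_xc(x)g(x)}{1+N_xc(x)},\qquad b=\frac{\sum_xw_x\psi(x)g(x)}{1+\sum_xw_x\psi(x)^2}.$$

*Proof.* Define $b:=\sum_xN_x\psi(x)(g(x)-z(x))$. Equation (A.1) reads

$$z(x)=b\psi(x)+N_xc(x)\big(g(x)-z(x)\big),$$

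which gives the first formula. It also gives $N_x(g(x)-z(x))=w_x(g(x)-b\psi(x))$. Substitute this in the definition of $b$ and solve. □

**Proof of (ii).** Fix $\delta\in(0,1)$ and choose $R$ with $e^{-R^2}=\delta$. On $\mathcal X=\{0,Re_1,\dots,Re_d\}\subset\mathbb R^d$, the Gaussian kernel is

$$\exp(-\|x-x'\|_2^2)=\chi(x)\chi(x')+(1-\chi(x)^2)\mathbf 1\{x=x'\},$$

where $\chi(0)=1$ and $\chi(Re_j)=\delta$. So Lemma 5 applies with $\psi=\sqrt\varepsilon\chi$ and $c=\varepsilon(1-\chi^2)$.

Let $r:=1+\varepsilon(1-\delta^2)$, and define $p$ by $pr=(1-p)\delta^2$. Give the origin mass $p$ and each other state mass $(1-p)/d$. Take $g(0)=1$ and $g(Re_j)=\delta/r$. Then

$$\|\chi\|^2=p(1+r),\qquad\|g\|^2=p(1+1/r).$$

For fixed $n$, the probability that some $Re_j$ is drawn twice tends to zero as $d\to\infty$. When none is, Lemma 5 gives $\widehat\Pi_n(g)=B_n\chi$ outside a set of measure at most $n/d$, where

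$$B_n=\frac{N_0+(n-N_0)\delta^2/r^2}{\lambda+N_0+(n-N_0)\delta^2/r}\in[0,1].$$

The law of $N_0$ is binomial with parameters $(n,p)$ and does not depend on $d$. Hence $\Lambda(\lambda)\ge r\,\mathbb E[B_n^2]$.

As $n\to\infty$, $B_n\to(1+1/r)/2$ in probability, so $\Lambda(\lambda)\ge(1+r)^2/(4r)$. As $\delta\to0$, this tends to $L(\lambda)$. For $\lambda\ge3$, the reverse inequality is (i) with $h=0$. □

**Proof of (iii).** We mix dense and sparse features, a device also used by Vaškevičius and Zhivotovskiy (2023). Let $M:=\lfloor\varepsilon\rfloor\ge2$ and $\mathcal X=\{0,1,\dots,M\}$. For large $n$, define vectors in $\mathbb R^M$ by

$$\varphi_0=n^{-1/2}\mathbf 1,\qquad\varphi_j=\sqrt\varepsilon\,e_j\quad(1\le j\le M).$$

The kernel $K(i,j)=\lambda\,\varphi_i\cdot\varphi_j$ satisfies Assumption 2. Put $\mu(j)=(\ln M)/n$ for $j\ge1$, give the remaining mass to $0$, and let $g$ be the indicator of state $0$.

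With $D:=\operatorname{diag}(1+\varepsilon N_j)$, the fit is $z(j)=\theta\cdot\varphi_j$, where

$$\theta=\Big(D+\frac{N_0}n\mathbf 1\mathbf 1^\top\Big)^{-1}\frac{N_0}{\sqrt n}\mathbf 1=\frac{N_0}{\sqrt n}\cdot\frac{D^{-1}\mathbf 1}{1+\frac{N_0}n\operatorname{tr}D^{-1}}.$$

As $n\to\infty$, $N_0/n\to1$ in probability, and $N_1,\dots,N_M$ converge in law to independent Poisson variables with mean $\ln M$. The probability that exactly one state $j\ge1$ is missed therefore tends to $(1-1/M)^{M-1}\ge1/e$.

On that event $\operatorname{tr}D^{-1}\le2$, so the missed state has $z(j)\ge\sqrt\varepsilon N_0/(3\sqrt n)$. Thus $\|z\|^2\ge\frac19\varepsilon(N_0/n)^2\ln M$. Since $\|g\|\le1$, the bound follows. The last assertion holds because $L(\lambda)\sim1/(4\lambda)$ as $\lambda\to0$. □

### A.2 Proof of Proposition 2

The hypotheses on $\lambda$ give $q<1$. Conditionally on the first $s$ steps, $\Gamma(f_s)$ is a fixed function and the next draws are i.i.d. We may therefore apply Proposition 1(i) at each step.

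**(i)** By linearity of the fit, and taking $h=0$,

$$\mathbb E\|f_{s+1}-\tilde f_{s+1}\|^2\le\ell\,\mathbb E\|\Gamma(f_s)-\Gamma(\tilde f_s)\|^2\le q\,\mathbb E\|f_s-\tilde f_s\|^2.$$

**(ii)** This is the standard argument for contractions in expectation (see Hermer et al. (2020)). The transition operator preserves finite second moments, since $\mathbb E\|\widehat\Pi_n(\Gamma(f))\|^2\le\ell\|\Gamma(f)\|^2$. Applying (i) to any coupling of two initial laws shows that it contracts the 2-Wasserstein distance by the factor $\sqrt q$. That distance is complete because $\mathcal H$ is complete and separable. Banach's fixed point theorem gives the claim.

**(iii)** Write $e_s:=(\mathbb E\|f_s-h\|^2)^{1/2}$ and $\Delta:=\sqrt\ell\,(1+\kappa)\|f^*-h\|$. We have

$$\|\Gamma(f_s)-h\|\le\kappa\|f_s-h\|+(1+\kappa)\|f^*-h\|.$$

Proposition 1(i) and Minkowski's inequality give

$$e_{s+1}^2\le(\sqrt q\,e_s+\Delta)^2+\rho_n\|h\|_{\mathcal G}^2.$$

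Define

$$a_s:=q^{s/2}\|f_0-f^*\|+\frac\Delta{1-\sqrt q},\qquad\beta:=\sqrt{\frac{\rho_n}{1-q}}\,\|h\|_{\mathcal G}.$$

Then $e_0\le a_0$ and $\sqrt q\,a_s+\Delta=a_{s+1}$. If $e_s\le a_s+\beta$, it follows that

$$e_{s+1}^2\le(a_{s+1}+\sqrt q\,\beta)^2+(1-q)\beta^2\le(a_{s+1}+\beta)^2.$$

So $e_s\le a_s+\beta$ for all $s$. To pass from $h$ to $f^*$, add $\|f^*-h\|$ and use

$$1+\frac{(1+\kappa)\sqrt\ell}{1-\sqrt q}=\frac{1+\sqrt\ell}{1-\sqrt q}.$$

For the last assertion, first choose $h$ close to $f^*$, and then use $q^s\to0$ and $\rho_n\to0$. □

### A.3 Proof of Proposition 3

Since $\kappa^2L(\lambda)>1$ and $L(\lambda)=(2+\varepsilon)^2/(4+4\varepsilon)$, we can choose $0<c_1<c_2<\varepsilon$ such that

$$\gamma:=\kappa\,\frac{\omega+\omega^{-1}}2>1,\qquad\text{where }\omega:=\sqrt{\frac{1+c_2}{1+c_1}}.$$

Put $\psi_r:=\delta\sqrt{1+c_r}$, with $\delta>0$ so small that $\psi_2^2+c_2\le\varepsilon$. Use the kernel of Lemma 5 with $\psi(r,j)=\psi_r$ and $c(r,j)=c_r$. It satisfies Assumption 2. Its space $\mathcal G$ contains all finitely supported functions, so it contains $f^*$ and is dense in $\mathcal H$.

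**(i)** Since $\alpha(y-\alpha)\le(y^2-\alpha^2)/2$, Lemma 1 gives the following version of the bound of Zhang (2003), valid for every $\lambda>0$:

$$\mathbb E\|\widehat\Pi_n(g)-g\|^2\le(1+\varepsilon)^2\int\mathbb E[\alpha_x^2]\,\mu(dx)\le(1+\varepsilon)^2\left(\|g-h\|^2+\frac{|h|^2}{2(n+1)}\right).$$

By density, $\widehat\Pi_n(g)\to g$ in mean square for every $g$. Taking $h=0$ also gives $\mathbb E\|\widehat\Pi_n(g)\|^2\le(2+\varepsilon)^2\|g\|^2$.

With $g_s:=\Gamma^s(0)$, we have

$$f_{s+1}-g_{s+1}=\widehat\Pi_n\big(\Gamma(f_s)-\Gamma(g_s)\big)+\big(\widehat\Pi_n(g_{s+1})-g_{s+1}\big).$$

By induction, $f_s\to g_s$ in mean square for each fixed $s$. Since $g_s\to f^*$, (i) follows.

**(ii)** Let $N_x^s$, $w_x^s$ and $b_s$ be the quantities of Lemma 5 at step $s$. By that lemma all iterates are non-negative, and

$$f_s(x)\ge\frac{b_s\psi(x)}{1+N_x^sc(x)}.\tag{A.3}$$

Since $\Gamma(f_s)\ge\kappa f_s\circ T$, we obtain $b_{s+1}\ge\xi_sb_s$, where $\xi_s:=\kappa U_s/W_s$ and

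$$U_s:=\psi_1\psi_2\sum_x\frac{w_x^{s+1}}{1+N_{Tx}^s\,c(Tx)},\qquad W_s:=1+\sum_xw_x^{s+1}\psi(x)^2.$$

**Lemma 6.** *For all sufficiently large $n$, $\ln\xi_s$ is bounded and $\mathbb E\ln\xi_s>0$.*

*Proof.* Let $J:=\lceil n/(\ln n)^{3/2}\rceil$, and call a state *rare* if its type is at least $J$. The expected number of rare draws in one step is $\nu:=n/\log_2(J+1)$, which is of order $n/\ln n$. Thus $J=o(\nu)$. Uniformly over rare states,

$$n\mu(x)\le\frac n{J(\ln J)^2}\to0.$$

We have $w_x\le1/c_1$ and $w_x\psi(x)^2\le\delta^2N_x$. Use the second bound for rare states and the first for the others. This gives

$$\mathbb EW_s\le1+2J\psi_2^2/c_1+\delta^2\nu=(1+o(1))\,\delta^2\nu.$$

For a rare state $x$, the event $\{N_x^{s+1}=1,\ N_{Tx}^s=0\}$ has probability $n\mu(x)(1-\mu(x))^{2n-1}$. This is $(1-o(1))\,n\mu(x)$, uniformly in $x$. Hence

$$\mathbb EU_s\ge(1-o(1))\,\frac{\psi_1\psi_2\,\nu}2\left(\frac1{1+c_1}+\frac1{1+c_2}\right)=(1-o(1))\,\delta^2\nu\,\frac{\omega+\omega^{-1}}2.$$

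Changing one of the $2n$ draws changes at most two terms of $U_s$ or $W_s$, and each term lies in $[0,\psi_2^2/c_1]$. By Efron–Stein, both variances are $O(n)$. For fixed $\gamma'\in(1,\gamma)$, Chebyshev's inequality gives

$$\mathbb P(\xi_s<\gamma')=O(n/\nu^2)=O\big((\ln n)^2/n\big).$$

At least one state is drawn, so $W_s-1\ge\delta^2$. Comparing $U_s$ with $W_s-1$ term by term then gives the deterministic bounds

$$\frac{\kappa\delta^2}{(1+\delta^2)\,\omega\,(1+nc_2)}\le\xi_s\le\kappa\omega.$$

Therefore $\mathbb E\ln\xi_s\ge\ln\gamma'-O((\ln n)^3/n)$, which is positive for large $n$. □

Fix such an $n$. The variables $\xi_s$ with even index are i.i.d., and so are those with odd index. By the strong law, $s^{-1}\sum_{i\le s}\ln\xi_i$ converges almost surely to a positive number.

Almost surely, a state of type 1 is drawn at some step, and $b_s>0$ at that step. It follows that $b_s\to\infty$ exponentially fast. By (A.3), $\inf_xf_s(x)\ge b_s\psi_1/(1+nc_2)$, which proves (ii). □

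### A.4 Proof of Proposition 4

Set

$$\zeta:=\frac\lambda{4n^4(n+\lambda)^2},\qquad t:=\frac{48}{\kappa\zeta},\qquad\text{and take}\quad d\ge\frac{(t+1)n}{\lambda\zeta}.$$

Let $P$ be the orthogonal projection of $\mathcal H$ onto the span of the products of two distinct coordinates. Define

$$K(x,x'):=\frac12+\frac12\Big(\frac{x\cdot x'}d\Big)^2,\qquad\Gamma(f):=1+\frac2\zeta\big(|Pf|-t\|Pf\|\big)_+ ,$$

where $|Pf|$ is the pointwise absolute value and $(\cdot)_+$ is the positive part.

**(i)** We have $K(x,x)=1$. Since $K-\frac12$ is positive semi-definite, the constant $1$ belongs to $\mathcal G$ and has squared norm at most $2$. Since $P1=0$, it is a fixed point of $\Gamma$.

To verify the contraction, let $h_1,h_2$ be in the range of $P$. Let $E$ be the set where $|h_1|>t\|h_1\|$ or $|h_2|>t\|h_2\|$. The inequalities of Bonami and Markov give $\mu(E)\le162/t^4$. Pointwise,

$$\Big|(|h_1|-t\|h_1\|)_+-(|h_2|-t\|h_2\|)_+\Big|\le\big(|h_1-h_2|+t\|h_1-h_2\|\big)\mathbf 1_E.$$

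By the inequalities of Hölder and Bonami, the norm of the right-hand side is at most

$$\big(3\mu(E)^{1/4}+t\mu(E)^{1/2}\big)\|h_1-h_2\|\le\frac{24}t\|h_1-h_2\|.$$

Since $P$ is non-expansive, $\Gamma$ has modulus at most $48/(\zeta t)=\kappa$.

**(ii)** Fix any grid, with repetitions allowed.

**Lemma 7.** *Let $z$ be the fit of a non-negative data vector $Y\in\mathbb R^n$ on this grid. Then $\max_i\Gamma(z)(x_i)\ge2\max_iY_i$.*

*Proof.* Both the fit and $\Gamma-1$ are positively homogeneous. It is therefore enough to assume $\max_iY_i=1$ and show that $\max_i|Pz(x_i)|-t\|Pz\|\ge\zeta$.

The matrix $\tilde K$ has non-negative entries, unit diagonal and eigenvalues at most $n$. Hence

$$\sum_iY_iz(x_i)=Y^\top\tilde K(\tilde K+\lambda I)^{-1}Y\ge\frac{Y^\top\tilde KY}{n+\lambda}\ge\frac1{n+\lambda},$$

and so $\max_iz(x_i)\ge1/(n(n+\lambda))$.

The coefficients $a=(\tilde K+\lambda I)^{-1}Y$ satisfy $\sum_i|a_i|\le n/\lambda$. Put $S:=\sum_ia_ix_ix_i^\top/d$ and $H(x):=x^\top Sx/d$. Then

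$$z=\tfrac12(\operatorname{tr}S+H),\qquad Pz=\tfrac12\Big(H-\frac{\operatorname{tr}S}d\Big),\qquad|\operatorname{tr}S|\le\frac n\lambda.$$

Let $\|S\|_F$ be the Frobenius norm. We have $|H(x)|\le\|S\|_F$, and $|\operatorname{tr}S|\le\sqrt n\|S\|_F$ because $S$ has rank at most $n$. Thus $z(x)^2\le n\|S\|_F^2$ for every $x$, and

$$\frac1{n^2(n+\lambda)^2}\le n\|S\|_F^2=n\sum_ia_iH(x_i)\le\frac{n^2}\lambda\max_i|H(x_i)|.$$

This gives $\max_i|H(x_i)|\ge4\zeta$, and hence $\max_i|Pz(x_i)|\ge2\zeta-n/(\lambda d)$.

On the other hand, $\int(x\cdot x_i/d)^4\mu(dx)\le3/d^2$, so $\|Pz\|\le\frac12\|H\|\le n/(\lambda d)$. By the choice of $d$,

$$\max_i|Pz(x_i)|-t\|Pz\|\ge2\zeta-\frac{(t+1)n}{\lambda d}\ge\zeta.\qquad\square$$

Since $\Gamma(f)\ge1$ for every $f$, Lemma 7 applies at each step and gives $\max_i\Gamma(f_s)(x_i)\ge2^s$. The state space is finite and $\mu$ is uniform, so $\|\Gamma(f_s)\|\to\infty$. As $\Gamma$ is Lipschitz, $\|f_s\|\to\infty$. □
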